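# Lasting improvements in a dynamic many-to-many school choice problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teacher assignment model of Amieva, Bonifacio and Neme, efficiency adjustment improves on Tenure-Respecting Deferred Acceptance (TRDA) given last period's matching, but it also changes who holds tenure. We ask whether TRDA can be improved over whole careers by a mechanism that does not know future entrants and never demotes a teacher. If priorities are unrestricted and retirement dates are distinct or unannounced, it cannot. If priorities respect seniority and retirement dates are known at entry, an adjustment that runs backward in time weakly dominates TRDA and is efficient among all sequences of matchings without demotions. Neither assumption can be dropped. The gains can be large. In a uniformly random one-to-one market with $n$ schools and one cohort of $\kappa n$ teachers, $\kappa>1$, TRDA starts with an average rank of order $n$. For any fixed retirement schedule, with high probability, a lasting improvement keeps every employed teacher within her top $O(\log^3 n)$ schools in every period. Finally, when all substitutable preferences may be reported, TRDA and its lasting improvements are not obviously dynamically manipulable, whereas period-by-period efficiency adjustment can be.

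## 1 Introduction

Deferred acceptance is the benchmark mechanism in school choice, and its main defect is that applicants could often trade their assignments to mutual advantage (Ergin, 2002; Abdulkadiroğlu et al., 2009). Kesten (2010) recovers these gains by asking applicants to waive priorities that are of no use to them. The case for his mechanism is that nobody ends up worse off than under deferred acceptance.

Amieva, Bonifacio and Neme (2024), ABN from now on, bring this idea to the assignment of teachers. In their model, which extends Pereyra (2013), teachers enter and retire, may work at several schools, and have tenure. They define the Tenure-Respecting Deferred Acceptance (TRDA) mechanism and its efficiency-adjusted version, TREADA. They show that the second weakly dominates the first when both inherit the same matching.

After one period, however, the two mechanisms no longer inherit the same matching. The beneficiary of a waiver acquires tenure, and may keep a position that would later have gone to the teacher who waived. In this paper, we ask whether the gains can be made to last. A *lasting improvement* is a mechanism other than TRDA that never demotes a teacher and treats everyone, in every period, at least as well as if TRDA had been used throughout. It must do so without knowing who will enter later.

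We first show that under unrestricted priorities there is no lasting improvement, provided retirement dates are distinct or unannounced. In fact, every other mechanism without demotions leaves some teacher, in some economy, never better off and sometimes worse off. In static problems with unit demand, improvements on deferred acceptance are ruled out by strategy-proofness (Abdulkadiroğlu et al., 2009; Alva and Manjunath, 2019) or by consistency (Doğan and Yenmez, 2020). Our result needs neither axiom.

The answer changes when schools give priority to earlier entrants and retirement dates are known at entry. We define a mechanism that adjusts each cohort's assignments from its last period back to its first. It weakly dominates TRDA, and even a planner with perfect foresight could not improve on it without demotions. The dividing lines are exact. With at least two schools and distinct, known retirement dates, a lasting improvement exists if and only if *some* school respects seniority. An efficient one exists if and only if *every* school does.

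Since each retirement changes who must be employed, one might expect lasting gains to be small. We show that they can remove almost all of the rank loss that competition causes in random markets (Ashlagi et al., 2017). Take a uniformly random one-to-one market with $n$ schools and one cohort of $\kappa n$ teachers, $\kappa>1$. With high probability, ranks of order $n$ can be brought down to $O(\log^3 n)$ in all periods at once, even if teachers retire one at a time. The proof uses the threshold theorem of Frankston et al. (2021).

Comparing whole careers also clarifies incentives. In static problems without contracts, stable-dominating mechanisms are not obviously manipulable (Troyan and Morrill, 2020; Arribillaga and Pepa Risma, 2025; Arribillaga et al., 2026). On the full substitutable domain, we prove the same over time for TRDA and its lasting improvements, with no condition on priorities. We also show that it fails for TREADA, even under seniority. These two findings correct Example 2 and Theorem 5 of ABN.

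Among related papers, Pereyra (2013) and Kurino (2014) use seniority to obtain good dynamic properties of deferred acceptance and of top trading cycles, respectively. Combe et al. (2022) improve on deferred acceptance with tenure within a single round of reassignment. Barilla et al. (2026) design priorities for repeated deferred acceptance in a continuum economy. To our knowledge, the question of dominating the entire TRDA sequence has not been studied.

Section 2 sets out the model. Section 3 gives the impossibility result, and Section 4 the backward mechanism. Section 5 measures the gains, Section 6 treats manipulations, and Section 7 concludes. The proofs are in Appendix A.

## 2 Preliminaries

There is a finite set $S$ of schools with quotas $q_s\ge1$, and time is $t=1,2,\dots$ Teacher $i$ is present from her **entry date** $e_i$ through her **retirement date** $r_i<\infty$. The set of teachers present in period $t$ is $I^t$. The finitely many teachers with $e_i=c$ form **cohort** $c$. Each school $s$ has a strict priority $>_s$ over teachers, fixed over time. A **matching** gives each teacher present a set of schools, respecting the quotas.

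Teacher $i$ has a **path-independent** choice function: $C_i(X)\subseteq X$ and $C_i(X\cup Y)=C_i(C_i(X)\cup Y)$ for all $X,Y\subseteq S$. Equivalently (Aizerman and Malishevski, 1981), it has two properties:

- **substitutability:** $C_i(Y)\cap X\subseteq C_i(X)$ whenever $X\subseteq Y$;
- **consistency:** $C_i(X)=C_i(Y)$ whenever $C_i(Y)\subseteq X\subseteq Y$.

She has **unit demand** if she picks the best available school from a ranked list of acceptable ones. Following Blair (1988), we write $X\succeq^B_iY$ if $X=C_i(X\cup Y)$. This relation is transitive and antisymmetric. A teacher who holds $X$ **desires** the schools in
$$D_i(X)=\{s\notin X: s\in C_i(X\cup\{s\})\}.$$

An **economy** consists of these data and an initial matching $\mu^0$ of cohort 1. It is **staggered** if no two teachers have the same retirement date. A **path** $\nu$ is a sequence of matchings $\nu^t$ of $I^t$. By convention, $\nu^0=\mu^0$, and $\nu^{t-1}(i)=\emptyset$ if $e_i=t>1$. Path $\nu$ **weakly dominates** $\nu'$ if $\nu^t(i)\succeq_i^B\nu'^t(i)$ for all $t$ and $i\in I^t$. It **dominates** $\nu'$ if, in addition, $\nu\ne\nu'$. We use the same terms for single matchings.

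**Definition 1.** A path $\nu$ is **dynamically rational** if $\nu^t(i)\succeq^B_i\nu^{t-1}(i)$ for all $t$ and $i\in I^t$. It is **dynamically efficient** if it is dynamically rational and no dynamically rational path dominates it.

Given last period's matching, the **derived priority** of a school puts its current teachers first and otherwise follows $>_s$. TRDA runs teacher-proposing deferred acceptance with these priorities. Applying it in every period gives the **TRDA path**, which we always denote by $\mu$. By Theorem 1 of ABN, $\mu$ is dynamically rational and has the following property:

> **(S)** If $i$ desires $s$ at $\mu^t$, then $s$ is full, and $j>_si$ for each $j\in\mu^t(s)\setminus\mu^{t-1}(s)$.

Together, these two properties make up **dynamic stability**. By their Theorem 2, $\mu^t$ weakly dominates every matching that is dynamically stable given $\mu^{t-1}$.

TREADA reruns the algorithm after deleting applications by consenting *interrupters*, teachers who are held by a school while it rejects someone and are later rejected themselves. Its outcome weakly dominates that of TRDA for the same inherited matching. We assume that everyone consents. With unit demand, TREADA is then Kesten's mechanism for the derived priorities.

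A **mechanism** assigns a path to each economy in its domain. Its period-$t$ matching may depend only on $\mu^0$ and on the dates, choice functions and relative priorities of the teachers with $e_i\le t$. It works **without notice** if this matching also does not depend on the retirement dates of the teachers in $I^t$. TRDA and TREADA work without notice.

**Definition 2.** A **lasting improvement** is a mechanism, different from TRDA, whose path in each economy of its domain is dynamically rational and weakly dominates the TRDA path.

## 3 Improving on TRDA under unrestricted priorities

The first period of the following example is the usual illustration of the inefficiency of deferred acceptance.

**Example 1.** Schools $s_1$ and $s_2$ have one position each. Three teachers with unit demand enter in period 1, and $\mu^0$ is empty. Rankings and priorities are:

| $i_1$ | $i_2$ | $i_3$ | $>_{s_1}$ | $>_{s_2}$ |
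|---|---|---|---|---|
| $s_2$ | $s_1$ | $s_1$ | $i_1$ | $i_2$ |
| $s_1$ | | $s_2$ | $i_2$ | $i_3$ |
| | | | $i_3$ | $i_1$ |

In period 1, TRDA assigns $i_1$ to $s_1$ and $i_3$ to $s_2$. The only matching that dominates this one has $i_1$ and $i_3$ exchange schools. TREADA selects it, with the consent of $i_2$.

Let the retirement dates of $(i_1,i_2,i_3)$ be $(1,2,3)$. Under TRDA, $i_1$ vacates $s_1$, and $i_2$ obtains it in period 2. Under TREADA, $i_3$ has tenure at $s_1$, and $i_2$ never works. ◊

No other way of adjusting TRDA avoids such losses.

**Theorem 1.** *Let priorities be unrestricted, and let $\varphi$ be a dynamically rational mechanism different from TRDA. Suppose that either*

*(i) its domain is the set of staggered economies, or*

*(ii) its domain is the set of all economies, and it works without notice.*

*Then there are an economy and a teacher $j$ such that $\mu^t(j)\succeq_j^B\varphi^t(j)$ in every period of her career, with $\mu^t(j)\neq\varphi^t(j)$ at least once. In particular, $\varphi$ is not a lasting improvement.*

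*Proof.* See Appendix A. □

The conclusion does not depend on how teachers weigh different periods. The proof also works if the domain is restricted to unit demand. Some condition on retirement is needed: if all three teachers in Example 1 are known to leave after period 1, the exchange harms nobody.

## 4 The backward efficiency adjustment mechanism

School $s$ **respects seniority** if $e_i<e_j$ implies $i>_sj$. This is the entry-date version of priorities that are *lexicographic by tenure* (Pereyra, 2013). If all schools respect seniority, a cohort's TRDA assignments do not depend on later cohorts (Lemma 2). They can therefore be computed, for all periods, when the cohort enters.

Read forward, dynamic rationality is a promise that may later become impossible to keep. Read backward, it is a truncation of choice functions. Indeed, by Lemma 1, $\nu^{t+1}(i)\succeq_i^BX$ says exactly that $X$ contains no school that $i$ desires in period $t+1$. This suggests the **Backward Efficiency Adjustment (BEA) mechanism** of Table 1.

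**Table 1: The BEA mechanism, run when cohort $c$ enters**

> **Input:** The data of cohorts $1,\dots,c$, and the assignments $\nu$ already fixed for cohorts $1,\dots,c-1$.
>
> **Output:** The assignments $\nu$ of cohort $c$ in all periods.
>
> **Preparation.** Compute $\mu^t(i)$ for each member $i$ of cohort $c$ and each $t\le r_i$.
>
> **Round $t$** (from the cohort's last retirement date down to $c$). Call an assignment $\eta$ of the members present at $t$ *feasible* if
>
> (a) $\eta(i)\succeq_i^B\mu^t(i)$ for each of them;
>
> (b) $\nu^{t+1}(i)\succeq_i^B\eta(i)$ for each of them with $r_i>t$;
>
> (c) $\eta$ fits in the positions that earlier cohorts leave vacant at $\nu^t$.
>
> Let $\nu^t$ give cohort $c$ a feasible assignment that no feasible assignment dominates, chosen by a fixed rule.

With unit demand, each round can be carried out in polynomial time by executing improvement cycles in the truncated problem. In general, we use only the fact that the feasible set is finite.

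**Theorem 2.** *On the domain of economies in which all schools respect seniority, the BEA mechanism is well defined. Its path weakly dominates the TRDA path and is dynamically efficient.*

*Proof.* See Appendix A. □

In Example 1, BEA forgoes the exchange. If the retirement dates are $(3,2,1)$ instead, it carries the exchange out, because TRDA would move $i_1$ to $s_2$ in period 2 anyway.

The next result shows how much seniority and how much information are needed. For $L\subseteq S$, let $\mathcal E_L$ be the domain of staggered economies in which every school in $L$ respects seniority.

**Theorem 3.** *Fix at least two schools, with any quotas.*

*(i) There is a lasting improvement on $\mathcal E_L$ if and only if $L\ne\emptyset$.*

*(ii) There is a dynamically efficient lasting improvement on $\mathcal E_L$ if and only if $L=S$.*

*(iii) No dynamically efficient lasting improvement on $\mathcal E_S$ works without notice.*

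*Proof.* See Appendix A. □

## 5 The size of lasting improvements

Fix $\kappa>1$. A **random economy** has $n$ schools with one position each, a single cohort of $N=\lfloor\kappa n\rfloor$ teachers entering in period 1, and an empty initial matching. Teachers have unit demand and accept all schools. Rankings and priorities are independent and uniformly distributed. Retirement dates are arbitrary, but are fixed before the draw. An event holds **with high probability** if its probability tends to one as $n\to\infty$.

Fix $\delta>0$ and a period with at least $(1+\delta)n$ teachers present. By Ashlagi et al. (2017), with high probability the employed teachers have an average rank of order $n$ under TRDA.

**Theorem 4.** *There is a constant $K$, depending only on $\kappa$, with the following property. With high probability, the random economy has a dynamically rational path that weakly dominates the TRDA path and, in every period, assigns every employed teacher to one of her $K\log^3n$ best schools.*

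*Proof.* See Appendix A. □

Under seniority, this path can replace $\mu$ in condition (a) for the first cohort, and the proof of Theorem 2 is unchanged. A dynamically efficient lasting improvement therefore gives this cohort the stated ranks, whoever enters later. If instead later entrants may have any priorities, and retirement dates are distinct, Theorem 1 shows that none of the gain can be granted safely.

## 6 Obvious manipulability in dynamic problems

As in Section 5 of ABN, each teacher now reports at entry a strict substitutable preference over sets of schools. Her choice function selects her best subset, so a Blair improvement is also an improvement in preference.

Fix the dates, priorities, quotas and $\mu^0$, and allow all substitutable reports. The period-$t$ **option set** of a report is the set of assignments that the teacher can receive in period $t$ as all other reports vary. The whole path is recomputed for each profile, as in Example 2 of ABN. A report is an **obvious dynamic manipulation** if, in some period, the best or the worst element of its option set is strictly better than the corresponding element under truth-telling. All comparisons use the true preference.

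**Theorem 5.** *Let priorities be arbitrary, and let all substitutable reports be allowed. Suppose that, at every profile, a mechanism gives each teacher in each period a set that she weakly prefers to her assignment on the TRDA path. Then it admits no obvious dynamic manipulation. This applies to TRDA, to every lasting improvement and, under seniority, to BEA.*

*Proof.* See Appendix A. □

Example 2 of ABN reaches the opposite conclusion for TRDA because it misses a worst case. If the other teachers there choose every school available to them, the manipulating teacher is unmatched in both periods, whatever she reports.

It is not enough to dominate TRDA period by period.

**Example 2.** Add to Example 1 a school $s_3$ with three positions and the same priority as $s_1$. Let the true ranking of $i_2$ be $s_1,s_3$. Suppose that she reports it and that the others report as before. Then TREADA makes the exchange, and she is at $s_3$ in period 2.

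Now let her report $s_1,s_2,s_3$, and let the other reports be arbitrary. She has top priority at $s_2$, so in period 1 TREADA gives her $s_1$ or $s_2$. Suppose that it gives her $s_2$. Then so does TRDA, which must assign $s_1$ to $i_1$. Neither $s_1$ nor $s_3$ ever rejects $i_1$, so TRDA gives $i_1$ her best subset of $\{s_1,s_3\}$. Since $s_2$ is taken, TREADA gives her the same set. In either case $i_3$ acquires no tenure at $s_1$, and $i_2$ obtains $s_1$ in period 2.

The misreport thus guarantees $i_2$ her first choice in period 2, and is an obvious dynamic manipulation. ◊

There is only one cohort here. Moreover, $i_2$ is employed under both reports and precedes $i_3$ everywhere, so priorities are lexicographic by tenure in the sense of ABN. Their Theorem 5 therefore does not hold for TREADA. The same argument applies to any mechanism that, in each period, selects an efficient matching weakly dominating the TRDA outcome of the problem it inherits.

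## 7 Final remarks

Under tenure, an exchange that harms nobody today determines which positions fall vacant tomorrow. With distinct retirement dates and unrestricted priorities, no exchange is safe from this effect. With seniority and known dates, the safe exchanges can be found by working backward, and they can be worth a great deal.

We have not described all the lasting improvements that exist under seniority without notice. Theorem 3 rules out efficient ones, but others exist. In Example 1, let $i_2$ rank $s_2,s_1$, and move her to the bottom of $>_{s_2}$. The first TRDA matching is unchanged. As soon as any of the three teachers leaves, TRDA gives $i_1$ and $i_3$, if still present, their first choices. Their exchange is therefore safe whatever the dates. We also leave open the best bound in Theorem 4, and whether such a path can be found in polynomial time.

## A Appendix

We begin with some standard facts about path independence.

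**Lemma 1.** *Let $X=C_i(X)$. Then:*

*(i) $C_i(S\setminus D_i(X))=X$;*

*(ii) $X\succeq_i^BY$ if and only if $Y\cap D_i(X)=\emptyset$;*

*(iii) if $Z\succeq_i^BX$, then $Z\subseteq X\cup D_i(X)$ and $D_i(Z)\subseteq D_i(X)$.*

*Proof.* (i) By substitutability, any $s\notin X$ chosen from $S\setminus D_i(X)$ would belong to $D_i(X)$. So $C_i(S\setminus D_i(X))\subseteq X$, and consistency gives equality.

(ii) If $Y\cap D_i(X)=\emptyset$, apply (i) and consistency. Conversely, if $X=C_i(X\cup Y)$, then $C_i(X\cup\{s\})=X$ for each $s\in Y$, by consistency.

(iii) The first inclusion is substitutability. If $s\in D_i(Z)$, then $s\notin X$ by (ii). Also, $s\in C_i(Z\cup\{s\})=C_i(Z\cup X\cup\{s\})$, so $s\in D_i(X)$ by substitutability. □

Thus, along a dynamically rational path, a teacher who desires a school has desired it since she entered. Notice also that in TRDA no school rejects a teacher who has tenure there, and that every school a teacher desires at the end has rejected her. Hence dynamic rationality and (S) require no assumption on $\mu^0$.

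**Proof of Theorem 1.** Take an economy in which $\varphi$ and TRDA differ, and let $t$ be the first period in which they do. Call the teachers in $I^t$ *incumbents*. In case (ii), replace their retirement dates by distinct dates no earlier than $t$.

Delete all teachers who enter after $t$. For each school $s$, let $q_s$ *entrants* arrive in period $t+1$, who accept only $s$ and outrank all incumbents there. Give them distinct retirement dates later than those of the incumbents. None of these changes affects either mechanism up to period $t$.

By (S), TRDA admits no incumbent to a new school after period $t$, since one of that school's entrants would be left out. So $\mu^\tau(j)\subseteq\mu^{\tau-1}(j)$ for each incumbent $j$ and $t<\tau\le r_j$. Dynamic rationality then gives
$$\mu^\tau(j)=\mu^t(j)\qquad\text{for }t\le\tau\le r_j.\tag{1}$$

Under either mechanism, an entrant who obtains her school keeps it. So if in some period she holds it under TRDA but not under $\varphi$, she is the required teacher. Assume that there is no such entrant.

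Among the incumbents whose assignments under the two mechanisms differ in some period, let $j$ be the last to retire, and put $r=r_j$. Every other incumbent present in period $r$ retires later than $j$. Hence, in that period, every teacher other than $j$ holds under $\varphi$ all her TRDA positions. By (S), these teachers fill the schools in $D_j(\mu^r(j))$. So $\mu^r(j)\succeq_j^B\varphi^r(j)$, by Lemma 1(ii). By (1), for $t\le\tau\le r$,
$$\mu^\tau(j)=\mu^r(j)\succeq_j^B\varphi^r(j)\succeq_j^B\varphi^\tau(j).$$
The mechanisms agree before $t$, so $j$ is the required teacher. □

The next lemma is the cohort decomposition used by Pereyra (2013) and ABN. We prove it in the form that we need.

**Lemma 2.** *Suppose that all schools respect seniority.*

*(i) If $i$ desires $s$ at $\mu^t$, then $e_j\le e_i$ for each $j\in\mu^t(s)$.*

*(ii) The TRDA assignments of cohorts $1,\dots,c$ do not depend on later cohorts.*

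*Proof.* (i) Suppose that $e_j>e_i$. When $j$ was admitted to $s$, teacher $i$ was present, desired $s$, and had priority over $j$. This contradicts (S).

(ii) We argue by induction on $t$, the claim being clear for $t\le c$. Let $t>c$ and $e_i\le c$. No school in $\mu^{t-1}(i)$ rejects $i$. By substitutability, she proposes only to these schools and to schools that she desires at $\mu^{t-1}$. She has tenure at the former. By (i), no teacher of a later cohort has tenure at the latter. Wherever she proposes, the derived priority therefore ranks her above every teacher who entered after $c$. So the proposals and rejections of cohorts $1,\dots,c$ are, step by step, those that would occur without later cohorts. □

**Proof of Theorem 2.** By Lemma 2(ii), BEA uses no information about future cohorts.

We next show that $\mu^t$, restricted to cohort $c$, is feasible in round $t$. Condition (a) is immediate. Condition (b) holds because $\nu^{t+1}(i)\succeq_i^B\mu^{t+1}(i)\succeq_i^B\mu^t(i)$. For (c), let $s$ employ a member of cohort $c$ at $\mu^t$. By Lemma 2(i), no teacher of an earlier cohort desires $s$ at $\mu^t$. By Lemma 1(iii), every such teacher who holds $s$ at $\nu^t$ also holds it at $\mu^t$. So the quota of $s$ is respected.

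Hence $\nu$ is a well-defined path, and by (a) it weakly dominates $\mu$. It is dynamically rational by (a) in a teacher's first period and by (b) afterward.

Suppose that a dynamically rational path $\nu'$ dominates $\nu$. Let $c$ be the first cohort on which they differ, and $t$ the last period in which they differ on that cohort. The two paths agree on earlier cohorts, and on cohort $c$ in period $t+1$. So the restriction of $\nu'^t$ to cohort $c$ is feasible in round $t$. It dominates the assignment chosen there, a contradiction. □

**Proof of Theorem 3.** We can embed Example 1 at any two schools $s_1,s_2$, making the others unacceptable. At each of these two schools $s$, fill $q_s-1$ positions with additional members of cohort 1. They accept only $s$, have top priority there, and retire at distinct dates after period 3. Let $E$ and $E'$ be the resulting economies in which $(i_1,i_2,i_3)$ retire at $(1,2,3)$ and $(3,2,1)$, respectively.

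In $E'$, TRDA gives everyone her first choice from period 2 on. The only path that dominates it makes the exchange in period 1, and this path is dynamically rational. Therefore:

> (∗) A dynamically efficient path that weakly dominates the TRDA path makes the exchange in $E'$.

(i) Necessity follows from Theorem 1. For sufficiency, choose $s_2\in L$. Let the mechanism follow the TRDA path, except that it makes the exchange in period 1 when the period-1 data are those of $E'$. In any such economy, $i_3$ leaves after period 1, $i_2$ does not accept $s_2$, and later entrants rank below $i_1$ there. By (S), $\mu^2(i_1)=\{s_2\}$. So the mechanism is dynamically rational, and it is a lasting improvement.

(ii) Sufficiency follows from Theorem 2 and (∗). For necessity, choose $s_2\notin L$. Add to $E'$ a teacher who enters in period 2 and retires last. She accepts only $s_2$, is ranked first there, and is ranked last elsewhere. TRDA gives her the position that $i_3$ vacates. A dynamically efficient lasting improvement must make the exchange by (∗), since it cannot foresee her. In period 2, it owes the one contested position at $s_2$ both to her and to $i_1$.

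(iii) Without notice, $E$ and $E'$ are indistinguishable in period 1. By (∗), the mechanism makes the exchange in $E$. In period 2, it owes the one contested position at $s_1$ both to $i_2$ and to $i_3$. □

The proof of Theorem 4 uses the following published results. Logarithms are natural.

- **(F1)** In a one-to-one market, all stable matchings match the same agents. Adding a teacher makes every other teacher weakly worse off, and every school weakly better off, at the teacher-optimal stable matching (Roth and Sotomayor, 1990, Chapter 2).
- **(F2)** In a uniformly random market with $n$ teachers and $n$ schools, with high probability every teacher has rank $O(\log^2n)$ at the teacher-optimal stable matching (Pittel, 1992).
- **(F3)** With $n+1$ teachers and $n$ schools, with high probability the matched teachers have an average rank of at least $n/(2\log n)$ at every stable matching (Ashlagi et al., 2017).
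- **(F4)** There is an absolute constant $K_0$ with the following property. Let $R$ be a random subset of a finite set $\Omega$, with $|\Omega|\ge2$, such that $\Pr(F\subseteq R)\le\rho^{|F|}$ for all $F\subseteq\Omega$. Retain each element of $\Omega$ independently with probability $\min\{1,K_0\rho\log|\Omega|\}$. Then, with probability at least $1/2$, the retained set contains some possible value of $R$ (Frankston et al., 2021).

**Proof of Theorem 4.** Generate the economy from independent uniform variables $x_{is},y_{is}\in[0,1]$. Teachers prefer a lower *cost* $x_{is}$, and schools prefer a higher *score* $y_{is}$. An unmatched teacher has infinite cost. Take $n$ large and put
$$\ell=\lceil\log n\rceil,\quad g=\Big\lfloor\frac{n}{20\ell}\Big\rfloor,\quad B=\lceil30\kappa\ell\rceil,\quad p=\frac{\log^2n}{n},\quad\theta=3Bp.$$
Thus $\theta$ is of order $(\log^3n)/n$.

*Step 1: Reversing time.* Number the teachers in decreasing order of retirement date, so that each nonempty $I^t$ has the form $\{1,\dots,m\}$. Let $\mu_m$ be the teacher-optimal stable matching for $\{1,\dots,m\}$.

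We claim that $\mu^t=\mu_m$ when $I^t=\{1,\dots,m\}$. This is clear for $t=1$. If it holds at $t-1$, then $\mu_m$ is dynamically stable by (F1), so $\mu^t$ weakly dominates it. Conversely, suppose that a teacher desires $s$ at $\mu^t$ and outranks its holder. By (S) and Lemma 1(iii), she already blocked $\mu^{t-1}$ with $s$, which is impossible. So $\mu^t$ is stable, and it equals $\mu_m$.

It suffices to find matchings $\nu_1,\dots,\nu_N$ such that $\nu_m$ weakly dominates $\mu_m$, each teacher's cost is nondecreasing in $m$, and all finite costs are at most $3\theta$. Indeed, by the Chernoff bound, with high probability no teacher has more than $6\theta n$ schools of cost at most $3\theta$.

For $m\le n$, put $\nu_m=\mu_m$. By (F1), (F2) and the Chernoff bound, with high probability all costs in these matchings are at most $\theta$.

*Step 2: TRDA uses few pairs.* Call a pair $(i,s)$ *heavy* if $y_{is}>1-n^{-2/3}$, and *light* otherwise. We show that, with high probability, $\mu_{n+1}$ consists of heavy pairs.

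Run deferred acceptance one proposal at a time, revealing the next school on a list, and its score, only when the proposal is made. By (F3), with high probability there are at least $n^2/(2\log n)$ proposals. Fix $s$, and call a proposal *eligible* if its author has not previously applied to $s$. An eligible proposal goes to $s$ with conditional probability at least $1/n$. If $s$ receives at most $n^{3/4}$ proposals, then at most $n^{7/4}$ are ineligible, so at least $n^2/(3\log n)$ are eligible. By the Chernoff bound, the probability that so many are eligible and so few go to $s$ is $o(1/n)$. The probability that the first $\lceil n^{3/4}\rceil$ proposals to $s$ are all light is at most $\exp(-n^{1/12})$. A union bound over schools proves the claim.

By (F1), every $\mu_m$ with $m>n$ then fills all schools with heavy pairs. Let $\mu'_m$ be the teacher-optimal stable matching when only heavy pairs are allowed. Since $\mu_m$ is stable in that market, $\mu'_m$ also fills all schools. No light pair can block it, so it is stable in the original market. Hence $\mu'_m=\mu_m$.

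We may therefore work with the $\mu'_m$, which depend only on the scores and on the costs of heavy pairs. Condition on these data. The costs of light pairs remain independent and uniform. With high probability, the data satisfy the following:

1. each $\mu'_m$ with $m>n$ fills all schools;
2. each teacher and each school belongs to at most $\sqrt n$ heavy pairs;
3. the heavy pairs of cost at most $3\theta$ are pairwise disjoint, and there are at most $\sqrt n$ of them.

Property 2 follows from the Chernoff bound. For property 3, the expected number of such pairs is $O(n^{1/3}\log^3n)$, and the probability that two of them intersect is $O(n^{-1/3}\log^6n)$.

*Step 3: Reduction to blocks.* By property 3, each teacher $i$ has an interval $J_i\in\{(\theta,2\theta],(2\theta,3\theta]\}$ that contains the cost of none of her heavy pairs. If she is matched at $\mu'_m$, call her *pinned* at $m$ when her cost is below $J_i$, and *free* when it is above $J_i$. As $m$ increases, her status can change only in the order pinned, free, unmatched. By property 3, a teacher is pinned to at most one school, and each school has at most one teacher who is ever pinned to it.

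Split $\{n+1,\dots,N\}$ into at most $B$ blocks of at most $g$ consecutive integers. Split each $J_i$ into $3B$ *windows* of length $p$, and allot them in increasing order, three to each block. At $\nu_m$, pinned and unmatched teachers will keep their assignments from $\mu'_m$. It suffices to solve the following problem for each block, with failure probability $O(n^{-\gamma})$ for some $\gamma>0$:

> For each $m$ in the block, match the free teachers to the schools not held by pinned teachers. Each teacher's costs must lie in her three windows and be nondecreasing in $m$.

*Step 4: A template for one block.* Call a teacher *steady* if she is free throughout the block. Call a school *ordinary* if nobody is pinned to it during the block. From $m$ to $m+1$, only teacher $m+1$ can join the matched set, so at most one teacher leaves it. There are thus at least $n-g-\sqrt n\ge0.9n$ steady teachers, and at least $0.9n$ ordinary schools. Call all other teachers and schools *special*.

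We build a schedule for the special agents, using *placeholders* that will later be replaced by distinct steady teachers and ordinary schools. At the first value of the block, put each pinned teacher at her school. Put each free special teacher at a new placeholder school, and put a new placeholder teacher at each remaining special school. Call the assignments of these last two kinds *initial edges*.

To pass from $m$ to $m+1$, remove any teacher who becomes unmatched, and unseat any who passes from pinned to free. If teacher $m+1$ is free, add her as unseated. If she is pinned, put her at her school and unseat its initial placeholder teacher. The number of matched special teachers is constant, so there are now as many unseated teachers as vacant schools. Pair them arbitrarily.

For each pair $(i,s)$, create new placeholder teachers $j_1,\dots,j_\ell$ and schools $u_1,\dots,u_\ell$, where $j_k$ has been at $u_k$ since the start of the block. Move $i$ to $u_1$, move $j_k$ to $u_{k+1}$ for $k<\ell$, and move $j_\ell$ to $s$. The old and new assignments form a *chain*
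$$i,\ u_1,\ j_1,\ u_2,\ \dots,\ u_\ell,\ j_\ell,\ s,$$
with $2\ell+1$ edges and $2\ell$ new inner vertices. At most $g+\sqrt n$ chains are created. So each side has at most $(\ell+1)(g+\sqrt n)\le n/10$ placeholders.

Let $H$ be the graph formed by the initial edges and the chains. A teacher who has moved to a school never moves again, and she leaves it only if she is special and becomes unmatched. So teachers have degree at most 2 in $H$, and schools have degree at most 3. When a chain is created, $i$ either has no edge or lies in a component consisting of one initial edge, which does not contain $s$. Hence $H$ is a forest. Moreover,
$$\text{any }a\text{ edges of }H\text{ touch at least }a-\tfrac{a}{2\ell+1}\text{ placeholders.}\tag{2}$$
To see this, count for each initial edge or chain only the placeholders created with it. An initial edge touches one, and a whole chain touches $2\ell$. A proper subset of a chain touches at least one inner vertex per edge, as is seen by directing its edges toward an omitted edge.

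Label each edge of $H$ with 1 or 2, according to whether it is its teacher's first or second edge in the schedule.

*Step 5: Realizing the template.* Replace the placeholders one at a time. Choose each image uniformly among the unused steady teachers, or ordinary schools, that form light pairs with all neighbors already determined. There are always at least $0.9n-0.1n-3\sqrt n\ge n/2$ choices. So any $k$ placeholders receive $k$ prescribed images with probability at most $(2/n)^k$. Every edge of $H$ has a placeholder endpoint, so the image $R$ of $H$ is a random subset of $\Omega=\{\text{light pairs}\}\times\{1,2\}$.

We claim that $\Pr(F\subseteq R)\le(12/n)^{|F|}$ for each $F\subseteq\Omega$. We may assume that this probability is positive, so that $F$ is a forest. Sum over the embeddings of $F$ in $H$ that fix special vertices and send all other vertices to placeholders. The sum is bounded by a product with one factor for each component of $F$. Consider a component with $a\ge1$ edges.

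- If it has no special vertex, it has $a+1$ nonspecial vertices and at most $n3^a$ embeddings. Its factor is at most $n3^a(2/n)^{a+1}\le(12/n)^a$.
- Otherwise it has at most $3^a$ embeddings. By (2), and since $n^{1/(2\ell+1)}<2$, its factor is at most $3^a(2/n)^{a-a/(2\ell+1)}\le(12/n)^a$.

This proves the claim.

Suppose for the moment that each light pair carries each of the labels $1,2,3$ independently with probability $p$. Labels 1 and 2 can be generated so as to contain order $\log n$ independent samples of the density required by (F4), with $\rho=12/n$. So, except with probability $O(n^{-\gamma})$, they contain a possible value of $R$. Fix one.

The steady teachers and ordinary schools that it leaves unused are equal in number, say $n'\ge0.8n$. We match them for the whole block through pairs with label 3. By Hall's theorem, this fails only if some set of these teachers and some set of these schools, with sizes adding up to $n'+1$, have no such pair between them. If the smaller set has size $k$, there are at most $2n^{2k}$ choices of the two sets. By property 2, there are at least $kn/3$ light pairs between them. The failure probability is thus at most $\sum_{k\ge1}2n^{2k}e^{-pkn/3}=o(1/n)$.

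In the actual economy, give a light pair label $w$ when its cost lies in the teacher's $w$-th window for the block. Distinct pairs are independent and each label has probability $p$, but the labels of one pair are now mutually exclusive. This cannot lower the probability of success, by a one-pair-at-a-time comparison in the manner of McDiarmid (1980). Indeed, a successful configuration uses each pair at most once. Given the labels of all other pairs, success is therefore either certain or equivalent to the remaining pair having a label in some set $Q$. Switching that pair to exclusive labels changes this probability from $1-(1-p)^{|Q|}$ to $|Q|p$, which is no smaller.

A successful configuration solves the problem of Step 3. A union bound over the $O(\log n)$ blocks completes the proof. □

The static argument of Arribillaga and Pepa Risma (2025) lets the other agents accept only what they were assigned. Over time, we must also reproduce the tenure of teachers with low priority.

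**Proof of Theorem 5.** Let $\varphi$ be the mechanism. Fix a teacher $i$, write $e=e_i$, and fix a period $T$ with $e\le T\le r_i$. If she is truthful and the others accept no school, she obtains her best set $C_i(S)$. So no report improves her best case.

For the worst case, take any profile at which she is truthful. Let $\mu$ be its TRDA path, and put $D=D_i(\mu^T(i))$. We construct reports for the others under which $\varphi$ gives her no school of $D$ in period $T$, whatever she reports. This suffices. By Lemma 1(i), $\mu^T(i)$ is her best subset of $S\setminus D$, and at the original profile $\varphi$ gives her a set at least as good.

For $s\in D$, put $M_s=\bigcup_{t=e}^T\mu^t(s)$. Teacher $i$ desires $s$ in periods $e,\dots,T$, so $i\notin M_s$ and $s$ is full in these periods. Also $i\notin\mu^{e-1}(s)$, by Lemma 1(ii).

For $j\ne i$, put $A_j=\{s\in D:j\in M_s\}$. Let $j$ report a preference that ranks the subsets of $A_j$ above all other sets, with larger subsets first. Its choice function is $X\mapsto X\cap A_j$, which is substitutable. Let $\widehat\mu$ be the TRDA path for these reports and any report of $i$. In each period, all members of $M_s$ who are present apply to $s$, and nobody else does except possibly $i$.

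Call $j\in M_s$ *low* if $i>_sj$. We claim that every low teacher belongs to $\widehat\mu^{e-1}(s)$. By (S), no low teacher is admitted to $s$ along $\mu$ in periods $e,\dots,T$. So all of them belong to $\mu^{e-1}(s)$. Let $\tau\in\{0,\dots,e-1\}$ be the first date at which all of them belong to $\mu^\tau(s)$. If $\tau=0$, they hold $s$ initially and keep it along $\widehat\mu$.

If $\tau\ge1$, some low teacher is admitted to $s$ at $\mu^\tau$. Take any $k\in M_s$ with $e_k\le\tau$. She holds $s$ in a later period, so by Lemma 1(iii) she holds or desires $s$ at $\mu^\tau$. If she is low, she holds it. Otherwise she outranks $i$, and hence the teacher just admitted, so she holds it by (S). Thus at most $q_s$ members of $M_s$ enter by period $\tau$. Since $i$ enters after $\tau$, school $s$ rejects nobody along $\widehat\mu$ up to that period. The low teachers obtain $s$ and keep it, which proves the claim.

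We now argue by induction on $t=e,\dots,T$. Along $\widehat\mu$, teacher $i$ has no tenure at $s$, while the low teachers still present do. So the $q_s$ teachers in $\mu^t(s)$ all apply to $s$ and precede $i$ in the derived priority. Hence $s$ is filled at $\widehat\mu^t$ without $i$.

At $\widehat\mu^T$, the other teachers therefore hold all $\sum_{s\in D}q_s$ positions in $D$. Under $\varphi$, each $j\neq i$ receives a subset of $A_j\subseteq D$ at least as large as $\widehat\mu^T(j)$. No position in $D$ is left for $i$. □
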